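# Locating Coulomb Centers in Logarithmic Time with Free Fermions in Continuous Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian learning is usually judged by the total evolution time needed to reach precision $\varepsilon$, with the Heisenberg limit $\varepsilon^{-1}$ as the benchmark. We determine this time, up to universal constants, for a Coulomb center in $\mathbb R^3$ probed by at most $N$ free fermions per experiment. As $\varepsilon\to0$, the position takes time $\Theta(N^{-5/3}\ln(1/\varepsilon))$. The charge takes time $\Theta(N^{-5/3}\varepsilon^{-2})$ if it is repulsive and $\Theta(N^{-1/3}\varepsilon^{-1})$ if it is attractive. The previous bound for all three tasks was $\mathcal O(\varepsilon^{-3})$. Our protocol uses adaptively shrinking Slater determinants and extends to several centers. The lower bounds hold for arbitrary probe states and measurements and rest on dwell-time estimates for fermions. If coherent control is allowed, the optimal time does not depend on the precision at all.

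## I. Introduction

Hamiltonian learning infers the generator of a quantum evolution from measurements. Its standard cost is the total time $T$ for which the unknown evolution runs. For bounded Hamiltonians, precision $\varepsilon$ requires $T=\Omega(\varepsilon^{-1})$. This Heisenberg limit is attained for spin systems [2], lattice bosons [3] and lattice fermions [4]. Recent work examines when it survives restrictions on the experiment [5,6] and which testing problems cannot reach it [7].

Bluhm, Lemm, Möbus and Siebert [1] brought the subject to continuous space. They study free fermions with one-body Hamiltonian $-\Delta+V$. For
$$V(x)=\sum_{k=1}^K\frac{\lambda_k}{|x-y_k|},\qquad x\in\mathbb R^3,\tag{1}$$
they recover charges and positions in time $\mathcal O(\varepsilon^{-3}\ln(1/\delta))$, with failure probability $\delta$. We know of no later improvement and of no lower bound for this problem.

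In [1] the singularity of (1) is an obstacle, and the reconstruction uses averages of $V$ taken away from it. It is also the reason why the usual proof of the Heisenberg limit does not apply. This raises the question that we study here: *how fast does a Coulomb singularity reveal where it is, and how strong it is?*

A scaling argument suggests the answer. A cloud of $N$ fermions of radius $r$ stays together for a time $t\sim r^2N^{-1/3}$. If it covers a charge of size $\Lambda$, it collects a phase $\vartheta\sim N\Lambda t/r$. Detecting a small phase takes $\vartheta^{-2}$ repetitions, hence total time
$$t\,\vartheta^{-2}\sim\Lambda^{-2}N^{-5/3}.$$
The radius has dropped out, so every binary digit of the position should cost the same time.

In this work, we prove that this rate is achievable and that no protocol exceeds it. We also find the optimal time for the charge, which depends on its sign. The bounds are sharp simultaneously in the precision, the particle number, the size of the charge and the size of the search region.

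The result has no counterpart for qubits. There, Dutkiewicz, O'Brien and Schuster [5] show that a parameter which leaves the spectrum unchanged costs $\Omega(\varepsilon^{-2})$ without control. The position of a Coulomb center is such a parameter, yet its cost is logarithmic. The speedup requires increasingly narrow wave packets, and we quantify this price.

Several of our ideas have precedents. The estimation of local averages from a superposition with the vacuum follows [1]. Zooming a probe onto a point source is used in MINFLUX microscopy [8]. We combine it with backtracking as in noisy binary search [9], and we use robust phase estimation [10] for attractive charges. The lower bounds adapt the hybrid argument [11] and the weighted adversary for ordered search [12]. Their analytic input is in the spirit of Kato smoothing [13] and of Strichartz inequalities for orthonormal functions [14,15]. We prove the versions that we need.

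Section II introduces the model and the sampling protocol. Section III states the results for one and several centers, and Section IV treats coherent control. Section V proves the sampling theorem. Appendices A–C contain the remaining proofs, and Appendix D lists the standard facts used.

## II. Preliminaries and protocol

Let $\mathfrak F_N$ be the fermionic Fock space over $L^2(\mathbb R^3)$, restricted to at most $N\ge2$ particles. Let $\Omega$ be the vacuum and $H_V=\mathrm d\Gamma(-\Delta+V)$. The centers lie in $Q=[0,L]^3$. The letters $C,c$ denote positive universal constants that may change from line to line.

An *experiment* prepares a unit vector $\Psi\in\mathfrak F_N\otimes\mathcal K$, where $\mathcal K$ is any ancilla, applies $e^{-itH_V}$, and measures a POVM with countably many outcomes. The kinetic energy of $\Psi$ is finite but otherwise unrestricted. A *protocol* performs a bounded number of experiments, each of which may depend on earlier outcomes. Its *total evolution time* $T$ is the supremum of $\sum_it_i$ over all sequences of outcomes. The Coulomb protocol of [1] is of this form with $N=2$.

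Our basic routine estimates an average of $V$ over a region of radius about $r$ around a point $a$. We assume $\sum_k|\lambda_k|\le Z$.

**State preparation:** Put $n=2\lfloor N/2\rfloor$. Let $\varphi_1,\dots,\varphi_n$ be Hermite functions for the $n$ lowest eigenvalues of $-\Delta+|x|^2$. The largest of these eigenvalues is $\mathsf e=\Theta(n^{1/3})$. With $\sigma=r/\sqrt{\mathsf e}$, define
$$f_j(x)=\sigma^{-3/2}\varphi_j\big((x-a)/\sigma\big),\qquad \Phi=a^*(f_1)\cdots a^*(f_n)\Omega .$$
We prepare $(\Omega+\Phi)/\sqrt2$. Since $n$ is even, this respects parity superselection.

**Measurement:** Let $\Phi_s=e^{-isH_0}\Phi$ be the freely evolved determinant and $\rho_s$ its density. After time $t$ we measure
$$Y=i\big(|\Omega\rangle\langle\Phi_t|-|\Phi_t\rangle\langle\Omega|\big),$$
whose outcomes are $0,\pm1$. The target is the local average
$$\omega(a)=\int\mu(x)V(a+x)\,dx,\qquad \mu(x)=\frac1{nt}\int_0^t\rho_s(a+x)\,ds .$$
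The probability density $\mu$ is known and does not depend on $a$.

> **Algorithm 1: Local average**
>
> *Input:* $a\in\mathbb R^3$, $r>0$, $\eta\in(0,Z]$, $\delta\in(0,1)$.
>
> 1. Set $t=\min\{r^2/(2\mathsf e),\ \eta r/(C_0^2Z^2n)\}$, with $C_0$ from (6) below.
> 2. Repeat $M=\lceil 8(r/(nt\eta))^2\ln(2/\delta)\rceil$ times: prepare $(\Omega+\Phi)/\sqrt2$, evolve for time $t$, and measure $Y$.
> 3. Return $\widehat\omega$, the mean outcome divided by $nt$.

**Theorem 1.** *Algorithm 1 satisfies $|\widehat\omega-\omega(a)|\le\eta/r$ with probability at least $1-\delta$. Its total evolution time is at most*
$$C\Big(\frac1{N^{5/3}\eta^2}+\frac{Z^2r}{N\eta^3}\Big)\ln\frac2\delta .\tag{2}$$
*Moreover $\omega(a)=\sum_k\lambda_k\,g(y_k-a)$, where $g(z)=\int\mu(x)|x-z|^{-1}dx$ obeys*
$$\frac1{r+|z|}\le g(z)\le\frac{C_1}{|z|},\qquad |g(z)-g(0)|\le\frac{C_1|z|}{r^2}\tag{3}$$
*for a universal constant $C_1\ge1$.*

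The proof is in Section V. The cloud is allowed to cover a singularity, and the bound (2) does not grow as $r\to0$.

## III. Learning the Coulomb potential

### A. Single Coulomb potential

**Theorem 2.** *Let $V(x)=\lambda/|x-y|$ with unknown $y\in Q$. Suppose that either $\lambda\in[\Lambda,2\Lambda]$ (repulsive case) or $\lambda\in[-2\Lambda,-\Lambda]$ (attractive case). The optimal total evolution time for success probability $2/3$ is as follows, with universal implicit constants.*

*(a) To estimate $y$ within $\varepsilon\le L/4$, in either case,*
$$T=\Theta\Big(\frac L{\Lambda N}+\frac{\ln(L/\varepsilon)}{\Lambda^2N^{5/3}}\Big).$$

*(b) To estimate a repulsive $\lambda$ within $\varepsilon\le\Lambda/4$,*
$$T=\Theta\Big(\frac L{\Lambda N}+\frac1{N^{5/3}\varepsilon^2}\Big).$$

*(c) To estimate an attractive $\lambda$ within $\varepsilon\le\Lambda/4$,*
$$T=\Theta\Big(\frac L{\Lambda N}+\min\Big\{\frac1{N^{5/3}\varepsilon^2},\ \frac1{\Lambda N^{1/3}\varepsilon}\Big\}\Big).$$

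*Proof sketch.* Complete proofs are in Appendices A and C. By (3), a constant number of local averages at radius $r$ halves the uncertainty in $y$. Above the length
$$r_N=\Lambda^{-1}N^{-2/3}$$
the costs (2) form a geometric series with sum $\mathcal O(L/(\Lambda N))$. Below it, each halving costs $\mathcal O(\Lambda^{-2}N^{-5/3})$. Once $y$ is known, a cloud placed on it measures $\lambda$. In the attractive case we can also fill the bound states and estimate their total energy.

For the lower bounds, we show that $N$ fermions in any state satisfy
$$\int_0^t\!\!\int\frac{\rho_s(x)}{|x-y|}\,dx\,ds\le C\big(N^{5/6}t^{1/2}+\lambda_-N^{1/3}t\big),$$
where $\rho_s$ is their density under $H_V$ and $\lambda_-=\max\{-\lambda,0\}$. This limits the sensitivity to $\lambda$. For the position, we integrate the squared Hellinger distance between the outcome distributions for $y$ and $y'$ against $|y-y'|^{-3}$. A successful protocol raises this integral, divided by $L^3$, to order $\ln(L/\varepsilon)$. An experiment of duration $t$ contributes at most $C\Lambda^2N^{5/3}t$. ∎

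The logarithmic time has a cost in other resources.

**Proposition 3.** *In the repulsive case of Theorem 2(a), every successful protocol has at least $c(\Lambda N\varepsilon)^{-2}$ experiments. If all its probe states satisfy $\langle\Psi,H_0\Psi\rangle\le\mathcal E$, then*
$$T\ge\frac{c}{\Lambda^2N(\mathcal E+\Lambda^2N)\,\varepsilon^2}.$$

**Remark (Time vs. energy).** Fix $N,\Lambda,L$ and let $\varepsilon\to0$. Our position protocol calls Algorithm 1 $\mathcal O(\ln(1/\varepsilon))$ times, always with $r\ge c\varepsilon$. It therefore uses $\mathcal O(\varepsilon^{-2}\ln(1/\varepsilon))$ experiments and kinetic energy $\mathcal O(\varepsilon^{-2})$. For a repulsive center, Proposition 3 shows that both are optimal up to a logarithm among protocols of optimal time. At bounded energy the time is $\Omega(\varepsilon^{-2})$.

### B. Multi-Coulomb potential

**Theorem 4.** *Let $V$ be as in (1), with unknown $K\ge1$ and charges of arbitrary signs. Assume $|\lambda_k|\ge\Lambda$, $\sum_k|\lambda_k|\le Z$, $y_k\in Q$, and $|y_k-y_{k'}|\ge y_*$ for $k\ne k'$. Put $\kappa=Z/\Lambda$ and*
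$$T_0=\operatorname{poly}(\kappa,1+L/y_*)\,\frac{L+r_N}{\Lambda N}\ln\frac2\delta .$$
*With probability at least $1-\delta$, one can determine $K$ and estimate, up to relabeling,*

*(a) all positions within $\varepsilon\le L/4$, in time $T_0+\operatorname{poly}(\kappa)\,\Lambda^{-2}N^{-5/3}\ln\frac L{\varepsilon\delta}$;*

*(b) all charges within $\varepsilon\le\Lambda/4$, in time $T_0+\operatorname{poly}(\kappa)\,N^{-5/3}\varepsilon^{-2}\ln\frac2\delta$.*

The proof is in Appendix A. The class contains single repulsive centers, so the dependence on $N$ and $\varepsilon$ is optimal as $\varepsilon\to0$.

## IV. Learning with coherent control

Suppose now that the evolution within an experiment may be interrupted finitely often by known unitaries on $\mathfrak F_N\otimes\mathcal K$. We still count only the time spent under $H_V$.

**Theorem 5.** *With coherent control, each of the three tasks in Theorem 2 has optimal total evolution time $\Theta(L/(\Lambda N))$, independently of $\varepsilon$.*

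The control undoes the free spreading of the cloud, which removes the first term in (2). Only the geometric series remains. We prove the upper bound in Appendix A.4 and the lower bound in Appendix C.2.

## V. Methods for error estimates and proof of Theorem 1

We first bound the density of the cloud. The heat kernel of $-\Delta+|x|^2$ is dominated by the free heat kernel, so
$$\sum_{j\le n}|\varphi_j(x)|^2\le e\cdot e^{-(-\Delta+|x|^2)/\mathsf e}(x,x)\le e\,(\mathsf e/4\pi)^{3/2}.\tag{4}$$
The virial theorem gives $\int|x|^2|\varphi_j|^2\le\mathsf e/2$. Free evolution dilates $\rho_0$ about $a$ by the factor $(1+4s^2/\sigma^4)^{1/2}$, which lies in $[1,\sqrt2]$ for $0\le s\le r^2/(2\mathsf e)$. For such $s$, the probability density $\mu_s=\rho_s(a+\cdot)/n$ therefore satisfies
$$\mu_s\le Cr^{-3},\qquad\int|x|^2\mu_s(x)\,dx\le r^2 .\tag{5}$$
Splitting the next integral at $|x-z|=r$, we obtain a universal $C_0\ge1$ with
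$$\int\frac{\mu_s(x)}{|x-z|^2}\,dx\le\frac{C_0^2}{r^2}\qquad\text{for all }z.\tag{6}$$
The time average $\mu$ also satisfies (5) and (6).

*Proof of Theorem 1.* The lower bound in (3) follows from Jensen's inequality and (5). For the upper bound, the region $|x-z|\ge|z|/2$ contributes at most $2/|z|$. Its complement has $\mu$-mass at most $4r^2/|z|^2$, so it contributes at most $2C_0/|z|$ by Cauchy–Schwarz and (6). The last bound in (3) follows from
$$\big||x-z|^{-1}-|x|^{-1}\big|\le\frac{|z|}{|x|\,|x-z|},\tag{7}$$
again with Cauchy–Schwarz and (6).

Next, we have $(\sum_{i\le n}|x_i-z|^{-1})^2\le n\sum_{i\le n}|x_i-z|^{-2}$. Hence (6) gives $\|\mathrm d\Gamma(V)\Phi_s\|\le v:=C_0Zn/r$ for $s\le t$. Duhamel's formula yields
$$\|e^{-isH_V}\Phi-\Phi_s\|\le vs,\tag{8}$$
and then
$$\langle\Phi_t,e^{-itH_V}\Phi\rangle=1-i\int_0^t\langle\mathrm d\Gamma(V)\Phi_s,e^{-isH_V}\Phi\rangle\,ds=1-i\,nt\,\omega(a)+\mathcal R,\qquad|\mathcal R|\le\frac{v^2t^2}2.\tag{9}$$
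The expectation of $Y$ is $-\operatorname{Im}\langle\Phi_t,e^{-itH_V}\Phi\rangle$. The bias of $\widehat\omega$ is thus at most $v^2t/(2n)\le\eta/(2r)$. By Hoeffding's inequality, the statistical error exceeds $\eta/(2r)$ with probability at most $\delta$.

Finally, $nt\eta/r\le1$, so $Mt\le Cr^2n^{-2}\eta^{-2}t^{-1}\ln(2/\delta)$. Inserting the two possible values of $t$ gives (2). ∎

## VI. Conclusions

We have determined the optimal evolution time for learning a Coulomb center with free fermions. The position is revealed at a constant rate of order $\Lambda^2N^{5/3}$ digits per unit time. A repulsive charge is subject to the standard quantum limit, and an attractive charge reaches the Heisenberg limit. With coherent control, neither limit applies.

These statements concern the model of [1], with static point charges, nonrelativistic fermions and no cost for preparation or measurement. We have not optimized the dependence on the number and separation of the centers. It remains open when several attractive charges can all be learned at the Heisenberg limit, and how the power $N^{5/3}$ changes if the fermions interact.

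## References

1. A. Bluhm, M. Lemm, T. Möbus, O. Siebert, *Learning Coulomb potentials and beyond with free fermions in continuous space*, arXiv:2510.08471.
2. H.-Y. Huang, Y. Tong, D. Fang, Y. Su, Phys. Rev. Lett. **130**, 200403 (2023).
3. H. Li, Y. Tong, T. Gefen, H. Ni, L. Ying, npj Quantum Inf. **10**, 83 (2024).
4. A. Mirani, P. Hayden, Phys. Rev. A **110**, 062421 (2024).
5. A. Dutkiewicz, T. E. O'Brien, T. Schuster, *The advantage of quantum control in many-body Hamiltonian learning*, arXiv:2304.07172.
6. M. Shin, J. Lee, C. Oh, *Heisenberg-limited Hamiltonian learning without short-time control*, arXiv:2604.27838.
7. F. Escudero Gutiérrez, J. Lee, S. Zur, *Hamiltonian locality testing and certification do not achieve the Heisenberg limit*, arXiv:2610.03205.
8. F. Balzarotti et al., Science **355**, 606 (2017).
9. U. Feige, P. Raghavan, D. Peleg, E. Upfal, SIAM J. Comput. **23**, 1001 (1994).
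10. S. Kimmel, G. H. Low, T. J. Yoder, Phys. Rev. A **92**, 062315 (2015).
11. C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).
12. P. Høyer, J. Neerbek, Y. Shi, Algorithmica **34**, 429 (2002).
13. T. Kato, K. Yajima, Rev. Math. Phys. **1**, 481 (1989).
14. R. L. Frank, M. Lewin, E. H. Lieb, R. Seiringer, *Strichartz inequality for orthonormal functions*, arXiv:1306.1309.
15. A. Hoshiya, *Orthonormal Strichartz estimates for Schrödinger operator and their applications to infinitely many particle systems*, arXiv:2312.08314.
16. E. H. Lieb, R. Seiringer, *The Stability of Matter in Quantum Mechanics* (Cambridge, 2010).
17. L. D. Landau, E. M. Lifshitz, *Quantum Mechanics: Non-Relativistic Theory*, §36; *NIST Digital Library of Mathematical Functions*, Ch. 33.

## Appendix A: Technical proofs — upper bounds

### A.1. Positions: proof of Theorem 4(a)

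Note that $K\le\kappa$. Put $A=16C_1\kappa$ and $r_0=\min\{L,y_*/(20A)\}$.

A *test* at $(a,r)$, with $r\le2r_0$, runs Algorithm 1 with $\eta=\Lambda/16$. It *fires* if $|\widehat\omega|\ge\Lambda/(4r)$, and it is *accurate* if $|\widehat\omega-\omega(a)|\le\Lambda/(16r)$.

By (3), the centers at distance more than $Ar$ from $a$ together contribute at most $\Lambda/(16r)$ to $|\omega(a)|$. A center within distance $r$ contributes at least $\Lambda/(2r)$, and all others are then farther than $Ar$. Therefore:

> An accurate test fires if some center is within $r$ of $a$, and only if some center is within $Ar$ of $a$.

By (2), a test that is accurate with probability $1-\delta'$ costs at most
$$C\kappa^2\,\frac{r_N+r}{\Lambda N}\ln\frac2{\delta'} .\tag{A1}$$
We will also use that every point of $\mathbb R^3$ is within $r$ of the grid $r\mathbb Z^3$.

**Coarse stage.** Let $r_j=2^{-j}r_0$, and let $j_0\ge0$ be the first index with $r_{j_0}\le r_N$. At level $0$, test all points of $r_0\mathbb Z^3$ within $r_0$ of $Q$. At level $1\le j\le j_0$, test all points of $r_j\mathbb Z^3$ within $2r_{j-1}$ of a point that fired at level $j-1$. Tests at level $j$ use radius $r_j$ and share a total failure probability $2^{-j-2}\delta$. Abort if more than $\kappa(2A+1)^3$ points fire at some level.

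With probability at least $1-\delta/2$, all tests are accurate. Then we do not abort. By induction, a grid point nearest to each center is tested and fires at every level.

Write $\bar r=r_{j_0}$. At the last level, fired points belonging to the same center are at most $2A\bar r$ apart, and those belonging to different centers are at least $18A\bar r$ apart. We thus obtain $K$ and a point within $A\bar r$ of each center. Abort if there are more than $\kappa$ clusters.

Level $0$ has $\mathcal O((L/r_0)^3)$ tests. Each later level has $\operatorname{poly}(\kappa)$ tests and $r_j\ge r_N/2$. Since $\sum_j2^{-j}(j+1)<\infty$, (A1) bounds the cost of this stage by $T_0$.

**Fine stage.** We treat the centers separately. Let $|c_0-y|\le A\bar r$ for a center $y$. Put $s_j=4\bar r\,2^{-j}$, and let $\mathcal B$ be the closed ball of radius $3A\bar r$ around $c_0$. The following hold:

- Every point of $\mathcal B$ is within $As_0$ of $y$.
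- For $j\ge1$, the points of $s_j\mathbb Z^3$ nearest to $y$ lie in $\mathcal B$.
- All other centers are at distance at least $16A\bar r>As_1$ from $\mathcal B$.

Let $J\ge1$ be minimal with $\sqrt3As_J\le\varepsilon$. Then $J\le C\ln(AL/\varepsilon)$.

We run a walk on pairs $(c,j)\in\mathcal B\times\{0,\dots,J\}$, starting at $(c_0,0)$. In one step, put $j^+=\min\{j+1,J\}$. Test, with radius $s_{j^+}$, all points of $s_{j^+}\mathbb Z^3\cap\mathcal B$ within $2As_j$ of $c$. If some point $c'$ fires, move to $(c',j^+)$. Otherwise move to $(c,\max\{j-1,0\})$.

A step has $\mathcal O(A^3)$ tests. We choose their confidence so that, given the past, all are accurate with probability at least $47/48$, and we then call the step *good*. Since $s_{j^+}\le2r_N$, a step costs $\operatorname{poly}(\kappa)\Lambda^{-2}N^{-5/3}$.

To measure progress, define
$$i=\max\{i'\in\{0,\dots,j\}:|c-y|\le As_{i'}\},\qquad X=(J-i)+(j-i)\ge0 .$$
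Initially $X=J$. If $X=0$, then $|c-y|\le As_J$. The value of $X$ changes as follows.

- After a good step in which a point fires, the new $i$ and $j$ both equal $j^+$. The new $X$ is $J-j^+\le\max\{X-1,0\}$.
- In a good step in which nothing fires, we must have $i<j$. Otherwise a grid point nearest to $y$ would have been tested and would have fired. So $j$ and $X$ decrease by one.
- After any step, the new point is within $As_i+2As_j\le4As_i$ of $y$. So $i$ decreases by at most $2$, $j$ increases by at most $1$, and $X$ increases by at most $5$.

Suppose that $b$ of the first $S$ steps are not good. Then at most $J+5b$ good steps start with $X>0$, so at most $J+6b$ steps do in total.

Take $S=4J+\lceil C\ln(2\kappa/\delta)\rceil$. By the Azuma–Hoeffding inequality, $b\le S/24$ with probability at least $1-\delta/(2\kappa)$. In that event $J+6b<S/2$, so more than half of the $S$ starting points are within $As_J$ of $y$. Their coordinatewise median is within $\sqrt3As_J\le\varepsilon$ of $y$. Summing the costs and failure probabilities over the centers proves Theorem 4(a). ∎

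### A.2. Charges: proof of Theorem 4(b)

Set
$$r=\min\Big\{\frac{\varepsilon}{Z^2N^{2/3}},\frac{\varepsilon y_*}{6C_1Z}\Big\},\qquad \varepsilon'=\min\Big\{\frac L4,\frac{r\varepsilon}{3C_1Z}\Big\}.$$
Use part (a) to find $\widehat y_k$ within $\varepsilon'$ of $y_k$, with failure probability $\delta/2$. Run Algorithm 1 at each $\widehat y_k$ with radius $r$, accuracy $\eta=\varepsilon/3$ and failure probability $\delta/(2\kappa)$. Return $\widehat\lambda_k=\widehat\omega/g(0)$.

The other centers are at distance at least $y_*/2$ from $\widehat y_k$, and $g(0)\ge1/r$. Hence (3) gives
$$|\widehat\lambda_k-\lambda_k|\le r\Big(\frac\eta r+\frac{C_1Z\varepsilon'}{r^2}+\frac{2C_1Z}{y_*}\Big)\le\varepsilon .$$
By (2) and the choice of $r$, each run costs at most $CN^{-5/3}\varepsilon^{-2}\ln(4\kappa/\delta)$. To bound the cost of the positions, note that
$$\ln\frac L{\varepsilon'}\le C\ln\frac{\kappa\Lambda}\varepsilon+\ln\Big(1+\frac L{r_N}\Big)+\ln\Big(1+\frac L{y_*}\Big).$$
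Since $\ln(\Lambda/\varepsilon)\le(\Lambda/\varepsilon)^2$ and $r_N\ln(1+L/r_N)\le L$, this cost is absorbed in the stated bound. ∎

### A.3. Upper bounds in Theorem 2

Apply Theorem 4 with $Z=2\Lambda$, $y_*=\infty$ and constant $\delta$. This proves (a) and (b), and also (c) when $\varepsilon\ge\Lambda N^{-4/3}$. It remains to treat the attractive case with $\varepsilon<\Lambda N^{-4/3}$.

Let $\chi_1,\dots,\chi_n$ be the $n$ lowest standard eigenfunctions of $-\Delta-1/|x|$, with principal quantum numbers $\nu_j\le Cn^{1/3}$. Let $G_{\lambda,y}$ be the Slater determinant of the orbitals $|\lambda|^{3/2}\chi_j(|\lambda|(x-y))$. Then
$$H_VG_{\lambda,y}=-\theta\,G_{\lambda,y},\qquad\theta=\lambda^2\mathsf b,\qquad \mathsf b=\sum_j\frac1{4\nu_j^2}\ge cN^{1/3}.$$
We have $\|\nabla\chi_j\|\le1/2$. Integration by parts and the eigenvalue equation give
$$\||x|\nabla\chi_j\|^2=3+\operatorname{Re}\langle|x|^2\chi_j,-\Delta\chi_j\rangle\le3+\langle\chi_j,|x|\chi_j\rangle\le3+3\nu_j^2 .$$
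These bounds control the effect of translations and dilations on each orbital. Replacing one orbital at a time, we obtain, for $\widehat\lambda\in[-2\Lambda,-\Lambda]$,
$$\|G_{\widehat\lambda,\widehat y}-G_{\lambda,y}\|\le CN\big(N^{1/3}|\widehat\lambda-\lambda|/\Lambda+\Lambda|\widehat y-y|\big).$$
By Theorem 4, we can achieve $|\widehat\lambda-\lambda|\le c\Lambda N^{-4/3}$ and $|\widehat y-y|\le c/(\Lambda N)$ with probability at least $4/5$. For small $c$, the distance above is then at most $1/20$. The cost is $\mathcal O(L/(\Lambda N)+N/\Lambda^2)$, which is admissible because $N/\Lambda^2\le(\Lambda N^{1/3}\varepsilon)^{-1}$.

Write $\widehat G=G_{\widehat\lambda,\widehat y}$. For every $t$, the amplitude $\langle\widehat G,e^{-itH_V}\widehat G\rangle$ is within $1/10$ of $e^{it\theta}$. We sample its real and imaginary parts by preparing $(\Omega+\widehat G)/\sqrt2$ and measuring $|\Omega\rangle\langle\widehat G|+\mathrm{h.c.}$ or $i|\widehat G\rangle\langle\Omega|+\mathrm{h.c.}$

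Put $w_m=2^m\Lambda\mathsf b\varepsilon$. Suppose we know $\theta$ within $w_m$, for some $m\ge1$. At time $t=1/w_m$, $\mathcal O(m)$ experiments determine $e^{it\theta}$ within $1/4$, except with probability $2^{-m}/10$. Since $\arcsin(1/4)<1/2$, we then know $\theta$ within $w_{m-1}$.

Start from an $m$ with $w_m\ge4\Lambda^2\mathsf b$ and descend. We obtain $\lambda^2$ within $\Lambda\varepsilon$, and hence $\lambda$ within $\varepsilon$. The time is $\sum_mCm/w_m\le C(\Lambda N^{1/3}\varepsilon)^{-1}$, and the total failure probability is at most $3/10$. ∎

### A.4. Upper bound in Theorem 5

In Algorithm 1, take $t=\eta r/(C_0^2Z^2n)$. Choose an integer $m$ with $\tau=t/m\le r^2/(2\mathsf e)$. Apply $W^m$, where $W=e^{i\tau H_0}e^{-i\tau H_V}$, and measure $Y$ with $\Phi$ in place of $\Phi_t$. Define $\mu$ by averaging over $[0,\tau]$.

By (8), $\|(W^{\pm j}-1)\Phi\|\le jv\tau$. Moreover,
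$$\langle\Phi,(W^m-1)\Phi\rangle=m\langle\Phi,(W-1)\Phi\rangle+\sum_{j=0}^{m-1}\langle(W^{-j}-1)\Phi,(W-1)\Phi\rangle .$$
With (9) at time $\tau$, this equals $-i\,nt\,\omega(a)$ up to an error of at most $v^2t^2/2$. So Theorem 1 holds with only the second term in (2), and (A1) holds without $r_N$.

We can therefore continue the coarse stage until $Ar_j\le\varepsilon$, at total cost $\mathcal O(L/(\Lambda N))$ for every $\varepsilon$. For the charge, follow Appendix A.2 with $r=L(\varepsilon/\Lambda)^3$, which has the same cost. ∎

## Appendix B: Dwell times

In this appendix $h=-\Delta+\lambda/|x|$. We use the regular Coulomb functions $F_l(\zeta,\varrho)$ of Appendix D.

**Lemma B.1.** *Let $F=F_l(\zeta,\cdot)$. For all $l$, all real $\zeta$ and all $\varrho>0$, we have $\int_0^\varrho F^2\le2\varrho$. If $\zeta\ge0$, then also $\int_0^\infty F^2\varrho^{-2}d\varrho\le6$.*

*Proof.* Put $U=2\zeta/\varrho+l(l+1)/\varrho^2$ and $E=F'^2+(1-U)F^2$. The function $E$ is bounded near $0$ and tends to $1$ at infinity. The equation $F''=-(1-U)F$ gives
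$$E'=\Big(\frac{2\zeta}{\varrho^2}+\frac{2l(l+1)}{\varrho^3}\Big)F^2,\qquad(\varrho E)'=F'^2+F^2+\frac{l(l+1)}{\varrho^2}F^2 .$$

If $\zeta\ge0$, then $E\le1$, so $\int_0^\varrho(F^2+F'^2)\le\varrho$. Hardy's inequality on $[0,1]$ now gives $\int_0^1F^2\varrho^{-2}\le4$. Also $\int_1^\infty F^2\varrho^{-2}=\int_1^\infty2\varrho^{-3}\big(\int_1^\varrho F^2\big)d\varrho\le2$.

If $\zeta=-\alpha<0$, then $E'\ge-2\alpha\varrho^{-2}(\varrho E)'$. This says that $E/(1+2\alpha/\varrho)$ is nondecreasing, so $\varrho E\le\varrho+2\alpha$. The function $I=\varrho E-FF'$ vanishes at $0$ and satisfies $I'=2(1+\alpha/\varrho)F^2\ge0$. Consequently,
$$2(\varrho+\alpha)\int_0^\varrho F^2\le\varrho I(\varrho)\le\int_0^{2\varrho}I\le2\varrho^2+4\alpha\varrho-\tfrac12F(2\varrho)^2\le4\varrho(\varrho+\alpha).\qquad∎$$

Let $\psi$ lie in the continuous spectral subspace of $h$, and let $w\ge0$ be radial. The expansion (D1) and Plancherel's theorem in the variable $k^2$ give
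$$\int_{\mathbb R}\|w^{1/2}e^{-ish}\psi\|^2ds=\sum_{l,m}\int_0^\infty|c_{lm}(k)|^2\,\frac2k\int_0^\infty w(r)F_l\Big(\frac\lambda{2k},kr\Big)^2dr\,dk .$$
Lemma B.1 therefore implies, for $r,k>0$ and all $\psi\in L^2$,
$$\int_{\mathbb R}\|\mathbf 1_{|x|<r}\,\mathbf 1_{(k^2,\infty)}(h)\,e^{-ish}\psi\|^2ds\le\frac{4r}k\|\psi\|^2\qquad(\lambda\in\mathbb R),\tag{B1}$$
$$\int_{\mathbb R}\||x|^{-1}e^{-ish}\psi\|^2ds\le12\|\psi\|^2\qquad(\lambda\ge0).\tag{B2}$$

We now pass to fermions. Let $0\le\gamma\le1$ with $\operatorname{tr}\gamma\le N$, and let $\rho_s$ be the density of $\gamma_s=e^{-ish}\gamma e^{ish}$. Define the weighted dwell time
$$\mathcal T(w)=\int_0^t\!\!\int w(x)\rho_s(x)\,dx\,ds .$$

**Proposition B.2.**

*(i) If $\lambda\ge0$, then $\mathcal T(|x|^{-2})\le12N$.*

*(ii) For all $\lambda$ and $t$, $\mathcal T(|x|^{-1})\le C(N^{5/6}t^{1/2}+\lambda_-N^{1/3}t)$.*

*(iii) If $\lambda^2t\le1/48$, then $\mathcal T(\mathbf 1_B)\le CN^{3/4}r^{3/2}t^{1/4}$ for every ball $B$ of radius $r$, with any center.*

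*Proof.* Part (i) is (B2), summed over the eigenfunctions of $\gamma$. For the other parts we use that, for any orthogonal projection $P$,
$$\operatorname{tr}(\mathbf 1_B\gamma_s)\le2\operatorname{tr}(\mathbf 1_BP\gamma_sP)+2\operatorname{tr}(\mathbf 1_BP^\perp\gamma_sP^\perp).\tag{B3}$$

(ii) Let $B=\{|x|<r\}$ and $P=\mathbf 1_{(-\infty,k^2]}(h)$, where $k>\lambda_-N^{-1/3}$. By (B1), the time integral of the last trace in (B3) is at most $4Nr/k$.

For $\gamma'=P\gamma_sP$ we have $\operatorname{tr}(h\gamma')\le Nk^2$. Filling the hydrogen levels gives $\operatorname{tr}((-\Delta+2\lambda/|x|)\gamma')\ge-C\lambda_-^2N^{1/3}$. Since $-\Delta=2h-(-\Delta+2\lambda/|x|)$, it follows that $\operatorname{tr}(-\Delta\gamma')\le CNk^2$. The Hölder and Lieb–Thirring inequalities then yield
$$\mathcal T(\mathbf 1_{|x|<r})\le Ct\,r^{6/5}(Nk^2)^{3/5}+8Nr/k .$$
Put $k_0=N^{1/6}t^{-1/2}+\lambda_-N^{-1/3}$ and $r_1=N^{1/3}/k_0$. For $r\le r_1$ choose $k=k_0(r_1/r)^{1/12}$. Using $|x|^{-1}\le r_1^{-1}+\int_0^{r_1}\mathbf 1_{|x|<r}\,r^{-2}dr$, we find
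$$\mathcal T(|x|^{-1})\le\frac{Nt}{r_1}+CtN^{3/5}k_0^{6/5}r_1^{1/5}+\frac{CN}{k_0}\le C\Big(N^{2/3}k_0t+\frac N{k_0}\Big).$$
This gives the claim.

(iii) Let $\psi\in H^2$ be normalized and $u_s=e^{-ish}\psi$. By Hardy's inequality, $\mathcal X=\||x|^{-1}u\|_{L^2([0,t];L^2)}$ is finite. Suppose an operator $O$ satisfies $\|Oe^{is\Delta}\phi\|_{L^2(\mathbb R;L^2)}\le\alpha\|\phi\|$ for all $\phi$. Duhamel's formula and Minkowski's inequality give
$$\|Ou\|_{L^2([0,t];L^2)}\le\alpha\big(1+|\lambda|\sqrt t\,\mathcal X\big).$$
By (B2) with $\lambda=0$, we may take $O=|x|^{-1}$ and $\alpha=\sqrt{12}$. As $\sqrt{12}\,|\lambda|\sqrt t\le1/2$, this shows $|\lambda|\sqrt t\,\mathcal X\le1$. Hence $\|Ou\|_{L^2([0,t];L^2)}\le2\alpha$ for every such $O$.

Now let $P=\mathbf 1_{[0,k^2]}(-\Delta)$ and $O=\mathbf 1_BP^\perp$. By (B1) with $\lambda=0$ and translation invariance, we may take $\alpha^2=4r/k$. Since $O$ is bounded, the resulting estimate extends to all $\psi\in L^2$. Also $\operatorname{tr}(\mathbf 1_BP\gamma_sP)\le\operatorname{tr}(\mathbf 1_BP\mathbf 1_B)\le(kr)^3$. Thus (B3) gives
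$$\mathcal T(\mathbf 1_B)\le2t(kr)^3+32Nr/k .$$
Choose $k^4=N/(tr^2)$. ∎

## Appendix C: Technical proofs — lower bounds

### C.1. Comparing two potentials

For an experiment $(\Psi,t)$, write $\Psi_V=e^{-itH_V}\Psi$. Let $\mathcal T_V(w;\Psi)$ be the dwell time of its one-particle density matrix under $-\Delta+V$.

**Lemma C.1.** *Let $V,V'$ be Coulomb potentials or zero, and let $w,w'\ge0$ satisfy $|V-V'|\le\sqrt{ww'}$. Then*
$$\|\Psi_V-\Psi_{V'}\|^2\le\mathcal T_V(w;\Psi)\,\sup_{\|\Xi\|=1}\mathcal T_{V'}(w';\Xi).$$

*Proof.* For $\Xi$ of finite kinetic energy, Duhamel's formula gives
$$\langle\Xi_{V'},\Psi_V-\Psi_{V'}\rangle=-i\int_0^t\langle e^{-isH_{V'}}\Xi,\mathrm d\Gamma(V-V')e^{-isH_V}\Psi\rangle\,ds .$$
Pointwise, $|\sum_i(V-V')(x_i)|^2\le\sum_iw(x_i)\sum_iw'(x_i)$. Apply Cauchy–Schwarz in space and time, and take the supremum over $\Xi$. ∎

Now fix a protocol. Let $\xi$ run over all histories of outcomes after which another experiment $(\Psi^\xi,t_\xi)$ is performed. Let $P_V(\xi)$ be the probability of reaching $\xi$, and let $P_V$ also denote the law of the complete history. Then
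$$\sum_\xi P_V(\xi)t_\xi\le T,\qquad\sum_\xi P_V(\xi)t_\xi^2\le T^2 .\tag{C1}$$

Write $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. The total variation distance satisfies $\operatorname{TV}\le\mathsf H$. For one POVM measured on two unit vectors, $\mathsf H$ is at most their norm distance.

Performing the experiment at $\xi$ increases $\mathsf H^2$ by $\sqrt{P_V(\xi)P_{V'}(\xi)}$ times the value of $\mathsf H^2$ for the conditional laws. Hence
$$\mathsf H^2(P_V,P_{V'})\le\sum_\xi\sqrt{P_V(\xi)P_{V'}(\xi)}\;\|\Psi_V^\xi-\Psi^\xi_{V'}\|^2 .\tag{C2}$$
Coupling the two processes step by step gives
$$\operatorname{TV}(P_V,P_0)\le\sum_\xi P_0(\xi)\,\|\Psi^\xi_V-\Psi^\xi_0\| ,\tag{C3}$$
where the index $0$ refers to $V=0$.

If the parameters to be learned differ by more than $2\varepsilon$ between $V$ and $V'$, a successful protocol has $\operatorname{TV}\ge1/3$. It therefore has $\mathsf H^2(P_V,P_{V'})\ge1/9$.

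### C.2. The term $L/(\Lambda N)$

Fix $\lambda$, write $\Psi_y$ for $\Psi_V$ with $V=\lambda/|x-y|$, and let $\Psi_{\rm free}=e^{-itH_0}\Psi$. Put $D(y)=\|\Psi_y-\Psi_{\rm free}\|^2$. As in (8), Duhamel's formula and Cauchy–Schwarz give
$$D(y)\le\lambda^2N^2t^2\int\frac{\nu(x)}{|x-y|^2}\,dx .\tag{C4}$$
Here $\nu$ is the freely evolved density, averaged over $[0,t]$ and divided by $N$. It does not depend on $y$ and has mass at most one.

Since $\int_Q|x-y|^{-2}dy\le(4\pi+1)L$ for every $x$, we get
$$L^{-3}\int_Q\|\Psi_y-\Psi_{\rm free}\|\,dy\le4|\lambda|Nt/L .$$
This inequality extends to all unit vectors by density. It also holds for experiments with coherent control: replace the intervals of evolution by free ones, one at a time, and sum. By (C3), the average of $\operatorname{TV}(P_V,P_0)$ over $y\in Q$ is at most $4|\lambda|NT/L$.

Under $P_0$, a position estimate is within $L/4$ of a uniformly random $y\in Q$ with probability less than $1/15$. Under $P_0$, a charge estimate is correct with probability at most $1/2$ for one of the two values $|\lambda|\in\{\Lambda,2\Lambda\}$. In each task, success therefore forces an average total variation distance of at least $1/6$. Hence $T\ge cL/(\Lambda N)$, with or without control. This completes the proof of Theorem 5.

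### C.3. Charges

Take two charges $\lambda,\lambda'$ in the given interval with $|\lambda-\lambda'|=3\varepsilon$, at the same position $y$. Apply Lemma C.1 with $w=w'=3\varepsilon/|x-y|$, and then Proposition B.2(ii). We obtain
$$\|\Psi_V-\Psi_{V'}\|^2\le C\varepsilon^2\big(N^{5/3}t+\Lambda^2N^{2/3}t^2\big),$$
where the second term is absent in the repulsive case. By (C1), (C2) and $\sqrt{PP'}\le(P+P')/2$,
$$\tfrac19\le C\varepsilon^2\big(N^{5/3}T+\Lambda^2N^{2/3}T^2\big),$$
with the same convention. Together with Appendix C.2, this proves the lower bounds in Theorem 2(b) and (c). ∎

### C.4. Positions

The following estimate is the main step. Its constant does not depend on the duration of the experiment or on the scale at which it probes.

**Proposition C.2.** *For every $\lambda\neq0$, every experiment $(\Psi,t)$ and every nonnegative $\phi\in L^2(\mathbb R^3)$,*
$$\iint\phi(y)\phi(y')\,\frac{\|\Psi_y-\Psi_{y'}\|^2}{|y-y'|^3}\,dy\,dy'\le C\lambda^2N^{5/3}t\,\|\phi\|_2^2 .$$

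*Proof.* Assume $t>0$, and put $p=\lambda^2N^{5/3}t$ and $R=N^{1/6}t^{1/2}$. We split the integral according to the size of $d=|y-y'|$.

*The region $d\le R$.* Let $u(r)=\min\{r^{-1},dr^{-2}\}$. By (7),
$$\big||x-y|^{-1}-|x-y'|^{-1}\big|\le u(|x-y|)+u(|x-y'|).$$
We have $u(|x|)=\int_0^\infty\mathbf 1_{|x|<r}|u'(r)|\,dr$ and $\int_0^\infty r^{3/2}|u'(r)|\,dr\le C\sqrt d$.

First let $\lambda^2t\le1/48$. Apply Lemma C.1 with $w=w'=|V-V'|$, and bound both factors by Proposition B.2(iii). This gives
$$\|\Psi_y-\Psi_{y'}\|^2\le C\lambda^2N^{3/2}t^{1/2}d=Cp\,d/R .$$
The bound holds for all $\Psi$, so it bounds the squared operator norm of the difference of the two propagators. For general $t$, divide $[0,t]$ into $\lceil48\lambda^2t\rceil\le1+48p$ equal intervals and telescope. We obtain
$$\|\Psi_y-\Psi_{y'}\|^2\le\min\{4,\beta d/R\},\qquad\beta=Cp(1+p)^{3/2}.$$
By Young's inequality, this region contributes at most
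$$4\pi\|\phi\|_2^2\int_0^1\min\{4,\beta s\}\frac{ds}s\le C\ln(1+\beta)\|\phi\|_2^2\le Cp\|\phi\|_2^2 .$$

*The region $d>R$.* Lemma C.1 with $V'=0$ and Proposition B.2(ii) give $D(y)\le C(p+p^2)$. Since also $D\le4$, we have $D\le Cp$.

Split $|x|^{-2}=k_<+k_>$ into its parts on $|x|\le R$ and $|x|>R$. As $\lambda^2N^2t^2=pR^2$, (C4) yields
$$D\le\min\{Cp,\ pR^2\,\nu*k_<\}+pR^2\,\nu*k_> .$$
The first summand has $L^\infty$ norm at most $Cp$ and $L^1$ norm at most $4\pi pR^3$. The second has $L^2$ norm at most $pR^2(4\pi/R)^{1/2}$. Therefore $\|D\|_2\le CpR^{3/2}$.

Let $q(z)=|z|^{-3}\mathbf 1_{|z|>R}$, so that $\|q\|_2\le CR^{-3/2}$. Using $\|\Psi_y-\Psi_{y'}\|^2\le2D(y)+2D(y')$, we bound the contribution of this region by
$$4\int\phi\,D\,(\phi*q)\le4\|\phi\|_2\|D\|_2\,\|\phi\|_2\|q\|_2\le Cp\|\phi\|_2^2 .\qquad∎$$

*Proof of the lower bound in Theorem 2(a).* Fix $\lambda$, which may even be revealed to the protocol, and write $P_y$ for $P_V$. Consider
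$$\mathcal W=L^{-3}\iint_{Q\times Q}\frac{\mathsf H^2(P_y,P_{y'})}{|y-y'|^3}\,dy\,dy' .$$
Insert (C2), and apply Proposition C.2 for each history $\xi$ with $\phi(y)=\mathbf 1_Q(y)\sqrt{P_y(\xi)}$. By (C1),
$$\mathcal W\le C\lambda^2N^{5/3}L^{-3}\int_Q\sum_\xi P_y(\xi)t_\xi\,dy\le C\Lambda^2N^{5/3}T .$$

On the other hand, success implies $\mathsf H^2\ge1/9$ whenever $|y-y'|>2\varepsilon$. For $|z|\le3L/4$, the set $Q\cap(Q+z)$ has volume at least $(L/4)^3$. Since $\varepsilon\le L/4$,
$$\mathcal W\ge c\int_{2\varepsilon<|z|<3L/4}\frac{dz}{|z|^3}\ge c\ln\frac L\varepsilon .$$
Combining these bounds with Appendix C.2 completes the proof of Theorem 2. ∎

### C.5. Proof of Proposition 3

Take $\lambda=\Lambda$ and $y,y'\in Q$ with $d=|y-y'|=3\varepsilon$. By (7), Lemma C.1 applies with $w=\Lambda d|x-y|^{-2}$ and $w'=\Lambda d|x-y'|^{-2}$. Proposition B.2(i) gives
$$\|\Psi_y-\Psi_{y'}\|^2\le12N\Lambda^2d^2\,\mathcal T_V(|x-y|^{-2};\Psi)\le144N^2\Lambda^2d^2 .$$
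By (C2), at least $c(\Lambda N\varepsilon)^{-2}$ experiments are needed.

If $\langle\Psi,H_0\Psi\rangle\le\mathcal E$, Hardy's inequality gives $\langle\Psi,H_V\Psi\rangle\le\mathcal E+2\Lambda\sqrt{N\mathcal E}\le2\mathcal E+\Lambda^2N$. As $V\ge0$, this bounds the kinetic energy at all later times. Using Hardy's inequality again, $\mathcal T_V(|x-y|^{-2};\Psi)\le4t(2\mathcal E+\Lambda^2N)$. The bound on $T$ now follows from (C1) and (C2). ∎

## Appendix D: Background

**Fermions.** A unit vector in $\mathfrak F_N\otimes\mathcal K$ has a one-particle density matrix $\gamma$ with $0\le\gamma\le1$ and $\operatorname{tr}\gamma\le N$. Under $H_V$ it evolves by conjugation with $e^{-is(-\Delta+V)}$. For $0\le\gamma\le1$, the Lieb–Thirring inequality states that $\int\rho_\gamma^{5/3}\le C\operatorname{tr}(-\Delta\gamma)$ [16].

Hardy's inequality reads $\||x-z|^{-1}u\|\le2\|\nabla u\|$. It implies that the operators $H_V$ on $\mathfrak F_N$ share their domain and form domain, and that $\mathrm d\Gamma(V)$ maps the form domain boundedly into $\mathfrak F_N$. This justifies Duhamel's formula for states of finite kinetic energy.

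**Hermite functions.** If $f(x)=\sigma^{-3/2}\varphi(x/\sigma)$ for a Hermite function $\varphi$, then $|e^{is\Delta}f(x)|^2=b^{-3}|f(x/b)|^2$ with $b=(1+4s^2/\sigma^4)^{1/2}$.

**The Coulomb Hamiltonian** [17]. For $\lambda<0$, the operator $h=-\Delta+\lambda/|x|$ has eigenvalues $-\lambda^2/(4\nu^2)$ of multiplicity $\nu^2$, for $\nu\ge1$. For $\lambda=-1$, the standard eigenfunctions satisfy $\langle\chi,|x|\chi\rangle=3\nu^2-l(l+1)$. For $\lambda\ge0$ there are no eigenvalues.

The regular Coulomb function $F=F_l(\zeta,\cdot)$ is the real solution of
$$F''+\Big(1-\frac{2\zeta}\varrho-\frac{l(l+1)}{\varrho^2}\Big)F=0$$
that equals $\varrho^{l+1}$ times an entire function and is normalized by $F^2+F'^2\to1$ at infinity. Every $\psi$ in the continuous spectral subspace of $h$ has the expansion
$$\psi(x)=\sum_{l,m}\frac{Y_{lm}(x/|x|)}{|x|}\sqrt{\frac2\pi}\int_0^\infty F_l\Big(\frac\lambda{2k},k|x|\Big)c_{lm}(k)\,dk ,\tag{D1}$$
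with spherical harmonics $Y_{lm}$. Here $\|\psi\|^2=\sum_{l,m}\int|c_{lm}|^2dk$, and $h$ acts on the coefficients as multiplication by $k^2$.
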